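# Nonlinear Filtering: the Critical Exponent of the Median Resampling Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Del Moral suggested in 1996 that a system of $N$ particles be resampled only when half of the weights have fallen below $AN^{-p}$, for some $p\ge2$. We determine when this rule works over long horizons. We assume a signal transition density bounded above and below, a bounded non-constant observation function, a regular additive noise, and data generated by the model. The filter is consistent in time average if and only if $p\le p_c=1+L/I$, where $I$ and $L$ are the mutual and lautum information rates of signal and observations. Below $p_c$ the convergence is uniform in time, and we find its exact polynomial rate. Above $p_c$, during a positive fraction of the time, the filter behaves as a Poisson–Dirichlet random measure whose atoms are drawn from a tempered filter. We also prove that $L>I$ whenever the noise is symmetric and log-concave, or Cauchy. For these noises, $2$ is exactly the largest exponent that works for all signals in our class.

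KEYWORDS: nonlinear filtering, interacting particle systems, adaptive resampling, lautum information, Poisson–Dirichlet distribution

AMS SUBJECT CLASSIFICATION: 60F05, 60F10, 60G35, 65C35, 93E11, 94A17

## 1. Introduction

We consider a signal $X$ with values in a Polish space $S$, and real observations $Y$, given by

$$X\sim(\nu,K),\qquad Y_n=h(X_n)+V_n,\quad n\ge1. \tag{1.1}$$

Here $X$ is a Markov chain with initial law $\nu$ and kernel $K$. The $V_n$ have a common density $g$ and are independent of each other and of $X$. The conditional law $\pi_n$ of $X_n$ given $Y_1,\dots,Y_n$ is approximated by the weighted empirical measure $\pi_n^N$ of $N$ particles.

Del Moral [7] proves convergence when the particles are selected, that is resampled, at every step. His Remark 3.1 proposes, without analysis, to select only when half of the weights are below $AN^{-p}$, with $A>0$ and $p\ge2$. We call this the *median rule*. Over a fixed horizon it is harmless, since for large $N$ it is hardly ever triggered. Our question is which exponents work over long horizons, and whether the value $2$ has any meaning.

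We work under the assumptions of Section 2.1: $K$ has a density bounded above and below, $h$ is bounded and not constant, and $g$ satisfies a regularity condition. All probabilities include the randomness of the observations. With $X^n=(X_1,\dots,X_n)$ and $Y^n=(Y_1,\dots,Y_n)$, define for the stationary model

$$I=\lim_n\frac1n\mathrm{KL}\big(P_{X^n,Y^n}\,\|\,P_{X^n}\otimes P_{Y^n}\big),\qquad L=\lim_n\frac1n\mathrm{KL}\big(P_{X^n}\otimes P_{Y^n}\,\|\,P_{X^n,Y^n}\big).$$

The second quantity is the rate of the *lautum information* of Palomar and Verdú [14]. The answer is governed by

$$p_c=1+L/I. \tag{1.2}$$

- For $1<p<p_c$ the filter converges uniformly in time. Its error at the worst times has order $N^{-\gamma_p+o(1)}$ in probability, where $\gamma_p\in(0,1/2)$ is given by a variational formula.
- For $p>p_c$ the time-averaged error does not vanish as $N\to\infty$, and we identify its limit law. During a positive fraction of the time the weights are Poisson–Dirichlet, and the heavy particles follow the filter associated with $g^b$, for some $b<1$.
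- If $g$ is symmetric and log-concave, or Cauchy, then $p_c>2$ for every signal. For no noise does an exponent $p>2$ work for every signal. For Gaussian noise with outliers, $p_c$ can be arbitrarily close to $1$.

Time-uniform convergence for mixing signals goes back to Del Moral and Guionnet [9], and periodic selection is considered in [10]. The closest results on adaptive rules are [8] and [18]. Del Moral, Doucet and Jasra [8] treat criteria for which the selection times have limits as $N\to\infty$. Whiteley, Lee and Heine [18] prove time-uniform convergence when the effective sample size is kept above a fixed fraction of $N$. Neither result covers the median rule, under which the gaps between selections diverge with $N$. We know of no earlier analysis of this rule.

Several ideas are borrowed. Chatterjee and Diaconis [5] showed that the sample size needed in importance sampling is the exponential of a relative entropy, which accounts for the time scale $\log N/I$ below. Freezing and Poisson–Dirichlet weights come from the random energy model [11, 16], and stable limits for sums of random exponentials are proved in [2, 6]. Here the energies are Markovian in a random environment, the positions of the particles must be followed, and the system chooses its own selection times. The inequality $L\ge I$ for Gaussian noise is in [14]. Its extension to symmetric log-concave and Cauchy noises appears to be new.

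Section 2 introduces the tempered filters. In Section 3 we describe the algorithm and locate its selection times. Section 4 studies the error between two selections, and Section 5 compares $L$ with $I$. The main theorems are in Section 6.

## 2. Tempered filtering equations

### 2.1. General notations

The following assumptions hold throughout.

**(K)** $K(x,dz)=k(x,z)\mu(dz)$, where $\mu K=\mu$ and $\varepsilon\le k\le1/\varepsilon$ for some $\varepsilon\in(0,1)$.

**(H)** $h$ is bounded, Borel, and not $\mu$-a.s. constant.

**(G)** $g$ is continuous and positive, and for all $r,c>0$

$$\mathsf E\exp\Big(c\sup_{|a|\le r}\big|\log g(V_1+a)-\log g(V_1)\big|\Big)<\infty.$$

Condition (G) holds for Gaussian, Laplace, logistic and Student noises, and for finite Gaussian mixtures.

We write $\mathsf P$ for the joint law of the model and the particles, and $\bar{\mathsf P}$ for the law of the two-sided stationary version of (1.1), which is ergodic. Let $\mathcal G_m$ contain the signal, the observations and the particles up to time $m$, before a possible selection at that time. By (K), given $\mathcal G_m$,

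$$\mathrm{Law}\big((Y_{m+j})_{j\ge1}\big)\le\varepsilon^{-1}\bar{\mathsf P},\qquad \big\|\mathrm{Law}\big((Y_{m+r+j})_{j\ge1}\big)-\bar{\mathsf P}\big\|_{tv}\le(1-\varepsilon)^r. \tag{2.1}$$

Positive constants $C,c$ may change from line to line. A property attached to time $m$ is called *likely* if, given $\mathcal G_m$, it fails with probability at most $CN^{-c}$, where the constants do not depend on $N$, $m$ or the past.

Put

$$\ell_n(x)=\int\log\frac{g(Y_n-h(x))}{g(Y_n-h(z))}\,\mu(dz),\qquad \Delta_n=\operatorname{osc}\ell_n .$$

Then $\mu\ell_n=0$ and $|\ell_n|\le\Delta_n$, and all exponential moments of $\Delta_n$ are finite. Finally set

$$D(a)=\int g(v)\log\frac{g(v)}{g(v+a)}\,dv,\qquad J=\iint D\big(h(x)-h(z)\big)\,\mu(dx)\mu(dz).$$

### 2.2. Tempered filters

Fix the observations. Let $(\xi_j)_{j\ge m}$ be a $K$-chain with $\xi_m\sim\rho$, and for $\beta\in\mathbf R$ put

$$\Sigma=\sum_{j=m+1}^n\ell_j(\xi_j),\qquad Z_{m,n}(\beta,\rho)=E_\rho\, e^{\beta\Sigma},\qquad Z_{m,n}(\beta)=Z_{m,n}(\beta,\mu).$$

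Let $Q^\beta$ be the law of $(\xi_m,\dots,\xi_n)$ tilted by $e^{\beta\Sigma}/Z_{m,n}(\beta,\rho)$, and let $\Phi^\beta_{m,n}(\rho)$ be its last marginal. Thus $\Phi^\beta$ is the filtering semigroup for the likelihood $g^\beta$, and $\pi_n=\Phi^1_{m,n}(\pi_m)$. The next lemma is standard.

**Lemma 2.1.**

1. *For $l<m<n$, the ratios $Z_{m,n}(\beta,\rho)/Z_{m,n}(\beta)$ and $Z_{l,n}(\beta)/(Z_{l,m}(\beta)Z_{m,n}(\beta))$ lie in $[\varepsilon,1/\varepsilon]$.*
2. *Under $Q^\beta$, $\xi$ is a Markov chain whose transitions do not depend on $\rho$ and contract total variation by $\kappa=1-\varepsilon^2$.*
3. *Under $Q^\beta$, for $j>m$, the law of $\xi_j$ given the other coordinates has a $\mu$-density between $\varepsilon^4e^{-|\beta|\Delta_j}$ and its inverse.*

*Proof.* The density of $\rho K$ lies in $[\varepsilon,1/\varepsilon]$, and $Z_{l,n}(\beta)=Z_{l,m}(\beta)Z_{m,n}(\beta,\Phi^\beta_{l,m}(\mu))$. This gives 1. The transition to time $j$ is proportional to $k(x,z)G_j(z)\mu(dz)$, with $G_j$ independent of $x$ and $\rho$. It therefore dominates $\varepsilon^2G_j\mu/\mu(G_j)$, which gives 2. The density in 3 is proportional to $k(\xi_{j-1},z)e^{\beta\ell_j(z)}k(z,\xi_{j+1})$, without the last factor if $j=n$. □

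In particular,

$$\|\Phi^\beta_{m,n}(\rho)-\Phi^\beta_{m,n}(\rho')\|_{tv}\le\kappa^{n-m},\qquad |\mathrm{Cov}_{Q^\beta}(u(\xi_i),v(\xi_j))|\le\kappa^{|i-j|}\operatorname{osc}u\,\operatorname{osc}v. \tag{2.2}$$

Hence the *stationary tempered filter* $\bar\pi^\beta=\lim_r\Phi^\beta_{-r,0}(\mu)$ exists under $\bar{\mathsf P}$. It is equivalent to $\mu$. Moreover

$$\frac{\varepsilon^4}2\sum_j e^{-|\beta|\Delta_j}\mu(\ell_j^2)\le\mathrm{Var}_{Q^\beta}\Sigma\le\frac2{\varepsilon^2}\sum_j\Delta_j^2. \tag{2.3}$$

The upper bound follows from (2.2). For the lower bound, condition on the coordinates of one parity, which makes the others independent. Then use part 3 of the lemma and average over the two parities.

**Lemma 2.2.** *For every $u\ne0$ we have $\bar{\mathsf P}\{|\mu(e^{iu\ell_1})|<1\}>0$. In particular $\bar{\mathsf E}\,\mu(\ell_1^2)>0$.*

*Proof.* Otherwise, by (H) and Fubini's theorem, there are $a\ne a'$ such that $u\log(g(y-a)/g(y-a'))\in2\pi\mathbf Z$ for almost every $y$. By continuity the ratio is constant, and by integration it equals $1$. Then $g$ is periodic, which is impossible. □

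### 2.3. Information rates

**Proposition 2.1.** *The limit $\lambda(\beta)=\lim n^{-1}\log Z_{0,n}(\beta)$ exists $\bar{\mathsf P}$-a.s. and in mean. The function $\lambda$ is deterministic and strictly convex, its derivative is Lipschitz, and*

$$\lambda(0)=\lambda'(0)=0,\qquad\lambda(1)=L,\qquad\lambda'(1)=I+L=J.$$

*Proof.* Kingman's theorem applies to the subadditive family $\log(Z_{m,n}(\beta)/\varepsilon)$. Put $\lambda_n=n^{-1}\bar{\mathsf E}\log Z_{0,n}$. By (2.3) and Lemma 2.2, $\lambda_n''$ is bounded above, and locally bounded away from zero, uniformly in $n$. This gives the regularity of $\lambda$ and the convergence $\lambda_n'\to\lambda'$. Clearly $\lambda_n(0)=\lambda_n'(0)=0$.

By Bayes' formula, $e^\Sigma/Z_{0,n}(1)$ is the density of $P_{X^n,Y^n}$ with respect to the product of its marginals. The mean of $\Sigma$ is $0$ under the product, and $n\lambda_n'(1)=nJ$ under the joint law. The relative entropies defining $L$ and $I$ are therefore $n\lambda_n(1)$ and $n(J-\lambda_n(1))$. □

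It follows that $I,L>0$ and $p_c=J/I$. The function $I_\beta=\beta\lambda'(\beta)-\lambda(\beta)$ is continuous and strictly increasing on $[0,\infty)$, with $I_0=0$ and $I_1=I$. For $s\ge0$ define

$$\varphi(s)=\min_{0<\beta\le1}\frac{1+s\lambda(\beta)}\beta,\qquad \gamma(s)=1+sL-\min_{1\le\beta\le2}\frac{1+s\lambda(\beta)}\beta. \tag{2.4}$$

The expression being minimised has derivative $(sI_\beta-1)/\beta^2$. So the first minimum is attained at $b(s)$, where

$$b(s)=1\ \text{ if } s\le1/I,\qquad sI_{b(s)}=1\ \text{ if } s>1/I.$$

The function $\varphi$ increases continuously and strictly from $1$ to $\infty$, and equals $1+sL$ on $[0,1/I]$. For $p>1$ we put

$$s_p=\varphi^{-1}(p).$$

Then $s_p\le1/I$ if and only if $p\le p_c$. The function $\gamma$ is continuous and non-increasing, and $0<\gamma(s)<1/2$ for $0<s<1/I$.

**Lemma 2.3.** *Let $B,\eta>0$. There is a likely event $E_m$, depending only on the observations, on which*

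$$|\log Z_{m,m+t}(\beta,\rho)-t\lambda(\beta)|\le\eta\log N\qquad\text{for all }\rho,\ |\beta|\le3,\ t\le B\log N.$$

*Proof.* Fix $\beta$ and put $F_{m,n}=|\log Z_{m,n}(\beta)-(n-m)\lambda(\beta)|+\log(1/\varepsilon)$. This family is subadditive. Under $\bar{\mathsf P}$, $F_{0,r}/r\to0$, and by Jensen's inequality each exponential moment of $F_{0,r}/r$ is bounded in $r$.

Given $\delta>0$, choose $a$ with $a\delta>\log(2/\varepsilon)$, and then $r$ with $\bar{\mathsf E}e^{aF_{0,r}/r}\le2$. Cutting time into pieces of length $r$ and using (2.1) on each, we get

$$\mathsf E\big(e^{aF_{m,m+t}/r}\mid\mathcal G_m\big)\le C(2/\varepsilon)^{t/r}.$$

By Markov's inequality and a union bound, it is likely that $F_{m,m+t}\le\delta B\log N$ for all $t\le B\log N$. Apply this with small $\delta$ on a fine finite grid of $[-4,4]$. Convexity of $\log Z$ in $\beta$ extends the estimate to $[-3,3]$, and Lemma 2.1 extends it to all $\rho$. □

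## 3. Interacting particle systems

### 3.1. Description of the algorithm

Fix $A>0$ and $p>1$. Time $0$ is a selection time, and $\pi_0^N=\nu$. At a selection time $m$ we draw $N$ independent points from $\pi_m^N$. They then move independently according to $K$, and for $n>m$

$$\pi_n^N=\sum_{i=1}^Nw_n^i\,\delta_{x_n^i},\qquad w_n^i\propto\prod_{j=m+1}^ng\big(Y_j-h(x_j^i)\big),\qquad\sum_iw_n^i=1. \tag{3.1}$$

The next selection time is $m+\theta$, where

$$\theta=\min\big\{t\ge1:\ \#\{i:w^i_{m+t}<AN^{-p}\}\ge N/2\big\}.$$

We thus read the rule with normalised weights, as in formula (3.2) of [7].

It is convenient to prolong the trajectories beyond $m+\theta$ without selection. We write $\pi^N_{m,n}$ for the resulting measure (3.1), so that $\pi^N_{m,n}=\pi_n^N$ for $m<n\le m+\theta$. Its weights at time $m+t$ are proportional to $e^{\Sigma_t^i}$, where $\Sigma^i_t=\sum_{j=m+1}^{m+t}\ell_j(x_j^i)$.

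### 3.2. The selection times

**Lemma 3.1.** *Let $x^1,\dots,x^N$ be independent $K$-chains started at time $m$ from arbitrary $\mathcal G_m$-measurable laws. Let $B,\delta>0$, and let $\beta=\beta_t\in[0,2]$ be deterministic. It is likely that, for all integers $t=s\log N\le B\log N$:*

1. *at least $3N/4$ indices satisfy $|\Sigma_t^i|\le\delta\log N$;*
2. *if $sI_\beta\le1-5\delta$, at least $N^{1-sI_\beta-4\delta}$ indices satisfy $\Sigma^i_t\ge(s\lambda'(\beta)-\delta)\log N$;*
3. *$N^{\varphi(s)-\delta}\le\sum_ie^{\Sigma_t^i}\le N^{\varphi(s)+\delta}$.*

*Proof.* Condition on observations in $E_m$. By a union bound it suffices to treat one value of $t$. For $0<a\le1$ and any initial law, Chernoff's bound gives

$$Q^\beta\{|\Sigma-t\lambda'(\beta)|>\delta\log N\}\le2N^{CBa^2+2\eta-a\delta}.$$

Choose $a$, and then $\eta<\delta$, so that the exponent is negative. The bound is then at most $1/10$ for large $N$. The case $\beta=0$ and Chebyshev's inequality give 1.

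Undoing the tilt, we obtain

$$Q^0\{|\Sigma-t\lambda'(\beta)|\le\delta\log N\}\ge\tfrac9{10}N^{s\lambda(\beta)-\eta-s\beta\lambda'(\beta)-2\delta}\ge N^{-sI_\beta-3\delta}.$$

The count in 2 thus has mean at least $N^{1-sI_\beta-3\delta}\ge N^{2\delta}$. It exceeds half its mean except with probability $4N^{-2\delta}$.

For the upper bound in 3, let $b=b(s)$. We have $\sum e^{\Sigma^i_t}\le(\sum e^{b\Sigma_t^i})^{1/b}$, and the inner sum is at most $N^{1+s\lambda(b)+2\eta}$ except with probability $N^{-\eta}$. Since $b\ge b(B)>0$, this suffices for small $\eta$.

For the lower bound, note that $\varphi(s)=1-sI_b+s\lambda'(b)$. For small $\zeta>0$, the function $1-sI_{b(s)-\zeta}$ is bounded away from zero on $[0,B]$. Apply 2 with $\beta=b(s)-\zeta$ and a sufficiently small $\delta'$ in place of $\delta$. □

**Proposition 3.1.**

1. *If $m$ is a selection time and $\delta>0$, it is likely that $|\theta/\log N-s_p|\le\delta$.*
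2. *There is $B_0$ such that, for every $m$, it is likely that $[m,m+B_0\log N]$ contains a selection time.*

*Proof.* By Lemma 3.1, for any $\delta'>0$ it is likely that, at every age $t=s\log N\le(s_p+1)\log N$, three quarters of the weights of $\pi^N_{m,m+t}$ lie between $N^{-\varphi(s)-2\delta'}$ and $N^{-\varphi(s)+2\delta'}$. As $\varphi$ is strictly increasing, this proves 1.

If $m$ is not a selection time, at least $\lceil N/2\rceil$ particles have $w_m^i\ge AN^{-p}$. Choose $s$ with $\varphi(s)=2p+3$ and let $t=\lceil s\log N\rceil$. Apply part 3 of Lemma 3.1 to $\lceil N/2\rceil$ of these particles, and part 1 to the whole population. It is likely that

$$\sum_iw_m^ie^{\Sigma_t^i}\ge AN^{-p}N^{2p+2},$$

while $w_m^ie^{\Sigma_t^i}\le N$ for three quarters of the indices. If no selection has yet occurred, these indices have weights at most $A^{-1}N^{-p-1}$ at time $m+t$. For large $N$ this triggers a selection. □

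Iterating 2 shows that waiting times have geometric tails on the scale $\log N$. Hence, uniformly in $m$ and in the past, the mean wait for the next selection is $O(\log N)$, and at selection times

$$\mathsf E\big(|\theta/\log N-s_p|\ \big|\ \mathcal G_m\big)\to0. \tag{3.2}$$

**Remark 3.1.** For $p\le p_c$ we have $s_p=(p-1)/L$. For $p>p_c$ we have $s_p>(p-1)/L$. Once the particles miss the bulk of the posterior, their total weight is too small. This inflates the normalised median and delays the selection further.

## 4. The error between two selections

In this section $m$ is a selection time and $\rho=\pi_m^N$. We write $\mathsf E_{[Y]}$ for expectation given $\mathcal G_m$ and the whole observation sequence.

### 4.1. Mean error estimates

**Lemma 4.1.** *On $E_m$, for $t=s\log N\le B\log N$ and any $F$ with $|F|\le1$, possibly depending on the observations,*

$$\mathsf E_{[Y]}\big|\pi^N_{m,m+t}F-\Phi^1_{m,m+t}(\rho)F\big|\le8N^{-\gamma(s)+2\eta}.$$

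*Proof.* Put $W^i=e^{\Sigma_t^i}/Z_{m,m+t}(1,\rho)$. The error is at most

$$\Big|\frac1N\sum_iW^iF(x^i_{m+t})-\Phi^1_{m,m+t}(\rho)F\Big|+\Big|\frac1N\sum_iW^i-1\Big|.$$

Independent centred variables satisfy $E|\sum U_i|^\beta\le2\sum E|U_i|^\beta$ for $1\le\beta\le2$, by [1]. So each term has mean at most $4N^{1/\beta-1}\|W^1\|_\beta$. On $E_m$ we have $\|W^1\|_\beta\le N^{s\lambda(\beta)/\beta-sL+2\eta}$. It remains to optimise in $\beta$. □

### 4.2. A local limit theorem

A general theory for inhomogeneous chains is given in [12]. We need a version that is uniform in the tilt and includes the final position. We prove it by the classical Fourier method [3, Chapter 10].

**Lemma 4.2.** *The following holds for $\bar{\mathsf P}$-almost every observation sequence. Take $m=0$ and $n=t\to\infty$ along any sequence, and let $\rho$, $\beta\in[0,1]$ and $F:S\to[0,1]$ vary arbitrarily along it. Let $M$ and $\sigma^2$ be the mean and variance of $\Sigma$ under $Q^\beta$. Then $\sigma^2\asymp t$, the quantity $\sigma\sup_aQ^\beta\{a\le\Sigma\le a+1\}$ stays bounded, and for continuous $\chi$ with compact support*

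$$\sqrt{2\pi}\,\sigma\,Q^\beta\big[\chi(\Sigma-M)F(\xi_t)\big]-Q^\beta[F(\xi_t)]\int\chi\longrightarrow0. \tag{4.1}$$

*Proof.* The ergodic theorem and (2.3) give $\sigma^2\asymp t$. Put

$$\omega_j(u)=\varepsilon^4e^{-\Delta_j}\,\frac{1-|\mu(e^{iu\ell_j})|^2}{u^2},$$

extended by continuity at $0$. These functions are bounded and Lipschitz with deterministic constants, since $e^{-\Delta}(\Delta^2+\Delta^3)$ is bounded. Their ergodic averages therefore converge locally uniformly, and the limit is positive by Lemma 2.2.

Condition on all coordinates except the $\xi_j$, $0<j<t$, of one parity. These become independent. By Lemma 2.1, the conditional characteristic function of each $\ell_j(\xi_j)$ has modulus at most $1-u^2\omega_j(u)/2$. Taking the geometric mean of the bounds for the two parities, we get for every $u_0$ and all large $t$

$$\big|Q^\beta[e^{iu\Sigma}F(\xi_t)]\big|\le\exp\Big(-\frac{u^2}4\sum_{0<j<t}\omega_j(u)\Big)\le e^{-c(u_0)u^2t},\qquad|u|\le u_0. \tag{4.2}$$

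Dobrushin's theorem [17] states that, in a triangular array of Markov chains with contraction coefficients at most $\kappa<1$, the standardised sum $\sum f_j(\xi_j)$ is asymptotically normal provided that $\max_j\|f_j\|_\infty^2/\sum_j\mathrm{Var}f_j(\xi_j)\to0$. Here $\max_{j\le t}\Delta_j=O(\log t)$ almost surely, and the sum of the variances is at least $ct$. So the theorem applies.

Removing the last $r=\lfloor t^{1/4}\rfloor$ terms changes $\Sigma$ by $o(\sigma)$. The conditional mean of $F(\xi_t)$ given the path up to $t-r$ has oscillation at most $\kappa^r$. Hence, for every $v$,

$$Q^\beta\big[e^{iv(\Sigma-M)/\sigma}F(\xi_t)\big]-e^{-v^2/2}Q^\beta[F(\xi_t)]\to0.$$

Fourier inversion, with domination supplied by (4.2), now proves (4.1) for continuous integrable $\chi$ whose Fourier transform has compact support.

Fix a strictly positive function $\chi_0$ of this kind. Apply the result to $\chi_0(a)e^{iua}$ for all $u$, along subsequences where $Q^\beta[F(\xi_t)]$ converges. Lévy's continuity theorem then gives (4.1) for compactly supported $\chi$. Finally, inversion and (4.2) bound $\sigma Q^\beta[\chi_0(\Sigma-a)]$ uniformly in $a$. □

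### 4.3. Poisson–Dirichlet weights

Let $0<b<1$ and let $\rho$ be a probability on $S$. Let $(a_j,z_j)$ be a Poisson process on $\mathbf R\times S$ with intensity $e^{-ba}\,da\,\rho(dz)$, and put

$$\Pi(b,\rho)=\frac{\sum_je^{a_j}\delta_{z_j}}{\sum_je^{a_j}},\qquad\Pi(1,\rho)=\rho.$$

The ranked weights have the Poisson–Dirichlet law $PD(b,0)$, and the sum of their squares has mean $1-b$; see [15]. The atoms are independent with law $\rho$. Thus $\Pi(b,\rho)f$ has mean $\rho f$ and variance $(1-b)\mathrm{Var}_\rho f$.

**Proposition 4.1.** *Let $t/\log N\to s>1/I$, let $b=b(s)$, and let $f$ be bounded and Borel. Let $d_N$ be the Wasserstein distance between the laws, given $\mathcal G_m$ and the observations, of*

$$\pi^N_{m,m+t}f\qquad\text{and}\qquad\Pi\big(b,\Phi^b_{m,m+t}(\rho)\big)f.$$

*Then $\mathsf E(d_N\mid\mathcal G_m)\to0$, uniformly in $m$ and in the past.*

*Proof.* By (2.1), it suffices to take $m=0$, to work under $\bar{\mathsf P}$, and to consider an arbitrary deterministic sequence $\rho=\rho_N$. We may assume $0\le f\le1$. Fix a typical observation sequence.

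By convexity, $t^{-1}\log Z_{0,t}(\beta,\rho)\to\lambda(\beta)$ and $M(\beta)/t\to\lambda'(\beta)$, uniformly on $[0,1]$. Therefore

$$\frac1t\log\frac{NZ_{0,t}(\beta,\rho)\,e^{-\beta M(\beta)}}{\sqrt{2\pi}\,\sigma(\beta)}\longrightarrow\frac1s-I_\beta$$

uniformly. For large $N$ the left side has a smallest zero $\beta_N$, and $\beta_N\to b$. From now on $M$ and $\sigma$ are taken at $\beta_N$. For $u_1,u_2\ge0$, put $G(a,z)=1-\exp(-e^a(u_1+u_2z))$. By the choice of $\beta_N$,

$$N\,Q^0\big[G(\Sigma-M,f(\xi_t))\big]=\sqrt{2\pi}\,\sigma\,Q^{\beta_N}\big[e^{-\beta_N(\Sigma-M)}G(\Sigma-M,f(\xi_t))\big]. \tag{4.3}$$

Take a subsequence along which the law of $f$ under $\Phi^{\beta_N}_{0,t}(\rho)$ converges to some $\alpha$. By (4.1), the law of $(\Sigma-M,f(\xi_t))$ under $Q^{\beta_N}$, multiplied by $\sqrt{2\pi}\sigma$, converges vaguely to $da\otimes\alpha$. Since $0<b<1$, we have $e^{-\beta_Na}G(a,z)\le Ce^{-c|a|}$. The bound on unit intervals in Lemma 4.2 then controls the tails, and (4.3) converges to

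$$\iint G(a,z)\,e^{-ba}\,da\,\alpha(dz).$$

The particles are independent, so this gives the convergence of the Laplace transform of $\sum_ie^{\Sigma_t^i-M}(1,f(x_t^i))$. The limit is that of $\sum_je^{a_j}(1,z_j)$, for a Poisson process of intensity $e^{-ba}da\,\alpha(dz)$. The first coordinate is almost surely finite and positive, so the ratios converge in law.

By coupling the atoms, the Wasserstein distance between $\Pi(b,\rho')f$ and $\Pi(b,\rho'')f$ is at most that between the laws of $f$ under $\rho'$ and $\rho''$. Every subsequence has a further subsequence of the above kind. We have thus proved almost sure convergence with $\Phi^{\beta_N}$ in place of $\Phi^b$.

Finally, the derivative of $\Phi^\beta_{0,t}(\rho)F$ in $\beta$ is $\mathrm{Cov}_{Q^\beta}(F(\xi_t),\Sigma)$. So (2.2) gives

$$\|\Phi_{0,t}^{\beta_N}(\rho)-\Phi_{0,t}^b(\rho)\|_{tv}\le|\beta_N-b|\sum_{j\le t}\kappa^{t-j}\Delta_j,$$

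which tends to zero in probability. As $d_N\le1$, the proof is complete. □

## 5. Comparison of the two information rates

Let $H,H'$ have the law of $h$ under $\mu$, and let $V$ have density $g$, all three being independent. Then $J=\mathsf ED(H-H')$. Write $\mathcal I$ for the mutual information between $H$ and $H+V$. The observation channel is memoryless, so $I\le\mathcal I$, with equality when the $X_n$ are independent. Hence $p_c\ge J/\mathcal I$.

**Proposition 5.1.** *If $g$ is even and log-concave, then $J>2\mathcal I$. Consequently $L>I$.*

*Proof.* The function $\psi=-(\log g)'$ is odd and non-decreasing. By monotonicity and (G), $\sup_{|a|\le r}|\psi(V+a)|$ is integrable for every $r$. This justifies the differentiations below. For $0\le\tau\le1$, put $Y=\tau H+V$ and

$$i(\tau)=-\mathsf E\log\mathsf E\Big(\frac{g(Y-\tau H')}{g(V)}\ \Big|\ H,V\Big),\qquad j(\tau)=-\mathsf E\log\frac{g(Y-\tau H')}{g(V)}.$$

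These functions are absolutely continuous and vanish at $0$, with $i(1)=\mathcal I$ and $j(1)=J$. We show that $j'>2i'$ for $\tau>0$.

Let $\widehat H(y)=\mathsf E(H\mid Y=y)$, and let $H''$ be a conditionally independent copy of $H$ given $Y$. Differentiating gives

$$i'=\mathsf E\big[(H-H'')\psi(Y-\tau H'')\big],\qquad j'=\mathsf E\big[(H-H')\psi(Y-\tau H')\big].$$

In the first formula, exchange $H$ and $H''$ and use $\mathsf E[H\psi(V)]=0$. In the second, use the symmetry $(H,H',V)\mapsto(H',H,-V)$, and then condition on $(Y,H')$. We obtain

$$i'=\mathsf E\big[\widehat H(Y)\psi(Y-\tau H)\big],\qquad j'=2\,\mathsf E\big[\widehat H(Y)\psi(Y-\tau H')\big].$$

Symmetrising in $H$ and $H'$,

$$j'-2i'=\mathsf E\int\widehat H(y)\big(g(y-\tau H)-g(y-\tau H')\big)\big(\psi(y-\tau H')-\psi(y-\tau H)\big)\,dy.$$

Put $y_0=\tau(H+H')/2$, $d=\tau|H-H'|/2$ and

$$q(u)=\big(g(u-d)-g(u+d)\big)\big(\psi(u+d)-\psi(u-d)\big).$$

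This function is odd, and non-negative for $u>0$. Hence

$$j'-2i'=\mathsf E\int_0^\infty\big(\widehat H(y_0+u)-\widehat H(y_0-u)\big)\,q(u)\,du. \tag{5.1}$$

The conditional laws of $\tau H$ given $Y=y_0+u$ and given $Y=y_0-u$ have a density ratio proportional to $g(y_0+u-x)/g(y_0-u-x)$. By log-concavity this ratio is non-decreasing in $x$. The integrand in (5.1) is therefore non-negative.

For strictness, consider the event $d>0$, which has positive probability. Put $r(u)=\log(g(u-d)/g(u+d))$. This function is odd and not identically zero, so $rr'>0$ on a subset of $(0,\infty)$ of positive measure. On that subset $q>0$. Moreover the continuous ratio above takes the distinct values $e^{\pm r(u)}$ at the points $y_0\pm d$, which almost surely belong to the support of $\tau H$. So $\widehat H(y_0+u)>\widehat H(y_0-u)$ there, and (5.1) is positive. □

**Proposition 5.2.** *If $g$ is a Cauchy density, then $J>2\mathcal I$.*

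*Proof.* We may take $g(v)=1/(\pi(1+v^2))$, whose entropy is $\log4\pi$. The Poisson formula in the upper half-plane gives

$$D(a)=\log(1+a^2/4),\qquad\mathsf E\log|a+V-V'|=\tfrac12\log(a^2+4),$$

where $V'$ is an independent copy of $V$.

We use the sharp logarithmic Hardy–Littlewood–Sobolev inequality on the line [4]. If a probability density $u$ has finite entropy and a finite logarithmic moment, then

$$-\int u\log u\le\iint\log|y-y'|\,u(y)u(y')\,dy\,dy'+\log2\pi,$$

with equality only for Cauchy densities. The law of $H+V$ is not Cauchy, since $|\mathsf Ee^{ivH}|=e^{-c|v|}$ is impossible for bounded non-constant $H$. Therefore

$$\mathcal I<\tfrac12\mathsf E\log\big((H-H')^2+4\big)+\log2\pi-\log4\pi=J/2.\qquad\square$$

**Example 5.1.** For Gaussian noise of variance $R$, we have $D(a)=a^2/(2R)$. Thus $p_c=\mathrm{Var}_\mu(h)/(RI)$.

## 6. Convergence theorems

Assumptions (K), (H) and (G) remain in force. The initial law $\nu$ and the constant $A$ are arbitrary, and $f$ is a bounded Borel function.

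**Theorem 6.1.** *Let $1<p<p_c$, and put*

$$\gamma_p=\gamma(s_p)=p-\min_{1\le\beta\le2}\frac{1+(p-1)\lambda(\beta)/L}\beta\in(0,1/2).$$

*For every $\gamma'<\gamma_p$ there are $C,c>0$ such that*

$$\sup_{n\ge1}\mathsf P\big\{|\pi_n^Nf-\pi_nf|>N^{-\gamma'}\big\}\le CN^{-c}. \tag{6.1}$$

*If $\gamma'>\gamma_p$ and $f$ is not $\mu$-a.s. constant, the left side of (6.1) tends to $1$.*

*Proof.* Assume $|f|\le1$.

*Upper bound.* Choose $B_1$ with $\kappa^{B_1\log N}\le1/N$. Let $\mathcal W$ be the set of non-negative integers in $[n-(B_0+B_1)\log N-1,\,n]$, and fix $\delta,\eta\in(0,1)$. By Lemma 2.3 with $B=s_p+1$ and Proposition 3.1, the following hold outside an event of probability $CN^{-c}$:

- $E_m$ occurs for every $m\in\mathcal W$;
- every selection in $\mathcal W$ is followed by another within $(s_p+\delta)\log N$ steps;
- $\mathcal W$ contains a selection time $m_0$ that equals $0$ or is at most $n-B_1\log N$.

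By (2.2), $|\Phi^1_{m_0,n}(\pi^N_{m_0})f-\pi_nf|\le2/N$. Let $m_0<\dots<m_r$ be the selection times in $[m_0,n)$, and put $m_{r+1}=n$. Then

$$\pi_n^Nf-\Phi^1_{m_0,n}(\pi^N_{m_0})f=\sum_{j=0}^r\Big[\Phi^1_{m_{j+1},n}\big(\pi^N_{m_j,m_{j+1}}\big)f-\Phi^1_{m_{j+1},n}\big(\Phi^1_{m_j,m_{j+1}}(\pi^N_{m_j})\big)f\Big].$$

For $l\le n$ we can write $\Phi^1_{l,n}(\rho)f=\rho(G_lf_l)/\rho(G_l)$, where

$$G_l(x)=Z_{l,n}(1,\delta_x)/Z_{l,n}(1)\in[\varepsilon,1/\varepsilon],\qquad f_l(x)=\Phi^1_{l,n}(\delta_x)f.$$

Consequently

$$|\Phi^1_{l,n}(\rho)f-\Phi^1_{l,n}(\rho')f|\le\varepsilon^{-1}\big(|(\rho-\rho')(G_lf_l)|+|(\rho-\rho')G_l|\big).$$

Bound the telescoping sum by the sum of these quantities over all selection times $m\in\mathcal W$ for which $E_m$ occurs, and all $l\le n$ with $0<l-m\le(s_p+\delta)\log N$. By Lemma 4.1, this larger sum has mean at most

$$C(\log N)^2N^{-\gamma(s_p+\delta)+2\eta}.$$

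For small $\delta$ and $\eta$, Markov's inequality gives (6.1).

*Lower bound.* Choose $0<s<s_p$ with $\gamma(s)<\gamma'$, and let $n=\lfloor s\log N\rfloor+1$. It is likely that no selection occurs in $(0,n)$, and then

$$\pi_n^Nf-\pi_nf=\frac{\sum_ie^{\Sigma^i_{n-1}}\zeta(x_n^i)}{\sum_ie^{\Sigma_n^i}},\qquad\zeta=e^{\ell_n}(f-\pi_nf).$$

Fix $\delta>0$. By Lemma 3.1 the denominator is likely to be at most $N^{1+sL+\delta}$.

Let $\beta_*$ attain the second minimum in (2.4). Either $sI_{\beta_*}=1$, or $\beta_*=2$ and $sI_2\le1$. In both cases

$$\tfrac12(1-sI_{\beta_*})+s\lambda'(\beta_*)=1+sL-\gamma(s).$$

Apply part 2 of Lemma 3.1 with $\beta$ slightly below $\beta_*$. We obtain deterministic $a_N$ and $r_N\to\infty$ with $a_N\sqrt{r_N}\ge N^{1+sL-\gamma(s)-\delta}$, such that it is likely that $e^{\Sigma^i_{n-1}}\ge a_N$ for at least $r_N$ indices.

Condition on the observations and on the particles up to time $n-1$. The terms of the numerator become independent, and the law of each $x_n^i$ dominates $\varepsilon\mu$. On $\{\Delta_n\le R\}$ the density $d\pi_n/d\mu$ is bounded above and below. Hence $\pi_n(f-\pi_nf)^+=\pi_n(f-\pi_nf)^-$ is bounded away from zero, and there is $c=c(R,f)>0$ with $\mu\{\zeta>c\}\ge c$ and $\mu\{\zeta<-c\}\ge c$. Each of the $r_N$ large terms thus misses any given interval of length $ca_N$ with probability at least $\varepsilon c$.

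The Kolmogorov–Rogozin inequality [13] states that the sum then falls in any interval of that length with probability at most $C(\varepsilon c\,r_N)^{-1/2}$. So the numerator has modulus at most $a_N\sqrt{r_N}N^{-\delta}$ with probability $O(r_N^{-1/2}+N^{-\delta})$. Since $\Delta_n$ is tight, the error exceeds $N^{-\gamma(s)-3\delta}$ with probability tending to $1$. □

The next theorem describes the filter at a typical time, for every exponent.

**Theorem 6.2.** *Let $p>1$, and let $T=T_N$ satisfy $T/\log N\to\infty$. For every continuous $\Psi:\mathbf R^2\to\mathbf R$,*

$$\frac1T\sum_{n=1}^T\mathsf E\,\Psi(\pi_n^Nf,\pi_nf)\longrightarrow\frac1{s_p}\int_0^{s_p}\bar{\mathsf E}\,\Psi\Big(\Pi\big(b(s),\bar\pi^{b(s)}\big)f,\ \bar\pi^1f\Big)\,ds, \tag{6.2}$$

*where the expectation on the right also integrates over $\Pi$.*

*Proof.* Denote the integrand by $\bar\Psi(s)$. Fix $s>0$ with $s\ne1/I$. Let $m$ be a selection time, $t=\lceil s\log N\rceil$ and $n=m+t$. We claim that, uniformly in $m$ and in the past,

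$$\mathsf E\big(\Psi(\pi^N_{m,n}f,\pi_nf)\mid\mathcal G_m\big)\to\bar\Psi(s). \tag{6.3}$$

We may replace $\pi^N_{m,n}f$ by $\Pi(b(s),\Phi^{b(s)}_{m,n}(\pi_m^N))f$. This follows from Lemmas 2.3 and 4.1 when $s<1/I$, and from Proposition 4.1 when $s>1/I$. Put $r=\lfloor t/2\rfloor$. By (2.2), we may then replace the two filters by $\Phi^{b(s)}_{n-r,n}(\mu)$ and $\Phi^1_{n-r,n}(\mu)$. These depend only on the last $r$ observations, whose conditional law is within $(1-\varepsilon)^r$ of the stationary one by (2.1). A further use of (2.2) gives (6.3).

Write $\Psi_n=\Psi(\pi_n^Nf,\pi_nf)$, which is bounded. Dominated convergence in $s$ and (3.2) yield, uniformly,

$$\mathsf E\Big(\sum_{n=m+1}^{m+\theta}\Psi_n\ \Big|\ \mathcal G_m\Big)=\Big(\int_0^{s_p}\bar\Psi+o(1)\Big)\log N,\qquad\mathsf E(\theta\mid\mathcal G_m)=(s_p+o(1))\log N.$$

Sum both identities over the selection times $m<T$ and take expectations. If $T'$ is the first selection time not smaller than $T$, we obtain

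$$\frac{\mathsf E\sum_{n\le T'}\Psi_n}{\mathsf ET'}\longrightarrow\frac1{s_p}\int_0^{s_p}\bar\Psi.$$

Since $\mathsf E(T'-T)=O(\log N)=o(T)$, (6.2) follows. □

We say that the filter is *consistent in time average* if the left side of (6.4) below tends to zero for every $f$, whenever $T/\log N\to\infty$.

**Corollary 6.1.** *The filter is consistent in time average if and only if $p\le p_c$. For $p>p_c$ and $T/\log N\to\infty$,*

$$\frac1T\sum_{n=1}^T\mathsf E(\pi_n^Nf-\pi_nf)^2\longrightarrow\frac1{s_p}\int_{1/I}^{s_p}\bar{\mathsf E}\Big[\big(\bar\pi^{b(s)}f-\bar\pi^1f\big)^2+\big(1-b(s)\big)\mathrm{Var}_{\bar\pi^{b(s)}}f\Big]\,ds, \tag{6.4}$$

*and this limit is positive unless $f$ is $\mu$-a.s. constant.*

*Proof.* Take $\Psi(u,v)=(u-v)^2$ in (6.2). The integrand vanishes for $s\le1/I$. For $s>1/I$ we have $b(s)<1$, and $\bar\pi^{b(s)}$ is equivalent to $\mu$. □

We can now say what is special about the exponent $2$. A *signal* means a triple $(\nu,K,h)$ satisfying (K) and (H), and *failure* means inconsistency in time average.

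**Theorem 6.3.** *Let $g$ satisfy (G).*

1. *If $g$ is even and log-concave, or Cauchy, then $p_c>2$ for every signal. The median rule with $p=2$ therefore satisfies $\sup_n\mathsf E|\pi_n^Nf-\pi_nf|\le CN^{-c}$.*
2. *For every $p>2$, the rule fails for some two-state signal. If $D$ is not an even function, it fails for some two-state signal already at $p=2$.*
3. *For every $p>1$, there are a signal and a mixture of two centred Gaussian densities for which the rule fails.*

*Proof.* Part 1 follows from Propositions 5.1 and 5.2 and Theorem 6.1. For the other parts, by Corollary 6.1, it suffices to bound $p_c$ from above.

For part 2, choose $a\ne0$ with $D(a)\ge D(-a)$, strictly if $D$ is not even. Let the $X_n$ be independent, equal to $a$ with probability $q$ and to $0$ otherwise, and let $h(x)=x$. Then

$$J=q(1-q)\big(D(a)+D(-a)\big),\qquad I\ge q\,\mathrm{KL}\big(g(\cdot-a)\,\|\,(1-q)g+qg(\cdot-a)\big).$$

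Lower semicontinuity of relative entropy gives $\liminf_{q\to0}I/q\ge D(a)$. Hence

$$\limsup_{q\to0}p_c\le1+D(-a)/D(a).$$

For part 3, let the $X_n$ be independent and uniform on $[0,1]$, and let $h(x)=x$. Take the noise law $(1-q)\mathcal N(0,R)+q\mathcal N(0,1)$, with $q\in(0,1)$ fixed and $R\le1$. The density of $Y_1$ is at most $1$. With $X'$ uniform and independent of $Y_1$, this gives

$$L\le-\mathsf E\log g(Y_1-X')\le\log(\sqrt{2\pi}/q)+\tfrac12\mathsf E(Y_1-X')^2,$$

which is bounded in $R$. It also gives

$$I\ge\int g\log g\ge\frac{1-q}2\log\frac1R-C.$$

Thus $p_c\to1$ as $R\to0$. □

**Remark 6.1.** Neither symmetry nor log-concavity can simply be dropped in part 1. An asymmetric Laplace density is log-concave and has a non-even $D$, while the densities of part 3 are symmetric and unimodal.

**Remark 6.2.** At $p=p_c$ we have proved consistency in time average, but not uniformly in time. Assumptions (K) and (H) exclude the linear Gaussian model.
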